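# A Short Analysis of Mirror-Prox for Variational Inequalities with Singular Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Antonakopoulos, Belmega and Mertikopoulos showed that mirror-prox keeps its optimal rates when Lipschitz continuity is weakened to *Bregman continuity*. The rate is $\mathcal O(1/T)$ with exact feedback, even under an adaptive step-size, and $\mathcal O(1/\sqrt T)$ with noisy feedback. We give a short, self-contained proof of all three guarantees. The longest part of existing analyses splits off the noise and bounds its supremum over test points by a second argument. We remove this part by maximizing over the test point inside the energy function. The maximizer is fixed before the next noise vector is drawn, so the inequality that governs a mirror-prox step also absorbs the noise. The resulting stochastic bound is explicit and dimension-free.

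## 1 Introduction

Monotone variational inequalities cover convex minimization, convex-concave games and many equilibrium problems. A standard method for solving them is Nemirovski's mirror-prox algorithm [9], whose classical analysis assumes a Lipschitz continuous operator. That assumption excludes operators, such as queueing delays, that blow up at the boundary of the feasible region.

Antonakopoulos, Belmega and Mertikopoulos [3] treated such operators by measuring their variation with local norms and a Bregman divergence. Their Theorem 1 gives the deterministic and stochastic rates of mirror-prox in this setting. Their Theorem 2 gives the deterministic rate when the continuity constant is unknown.

The main difficulty is in the stochastic case. The error is a supremum over test points, and the worst test point depends on the entire run. Its pairing with the noise therefore need not have mean zero. The usual remedy is to prove two estimates and add them: a regret bound for the algorithm, and a bound on the supremum of the accumulated noise.

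**Our contributions.** We prove both theorems of [3] under their original hypotheses, using one elementary lemma about maximizing an affine function minus the Bregman function.

1. The energy inequality is a direct substitution into this lemma.
2. The stochastic bound is a second substitution, with the penalized energy itself as the function being maximized. There is no auxiliary algorithm, no lemma on suprema of martingales, and only one telescoping sum.
3. The adaptive bound follows by counting the iterations whose step-size is too large. This replaces the two inductions and the limit argument of [3].

The second item is the main simplification. The first only saves bookkeeping relative to the shortest deterministic proofs.

**Related work.** The energy inequality goes back to Nemirovski [9]; see also Rakhlin and Sridharan [15]. The shortest deterministic analysis we know is that of Cohen, Sidford and Tian [6, Proposition 1], which adds two prox inequalities under a condition called relative Lipschitzness. Bregman continuity implies that condition by Young's inequality, and our deterministic argument uses the same underlying estimates. Their proposition does not cover noise or adaptive step-sizes.

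For the noise, [3] follows Nemirovski et al. [10] and Juditsky et al. [7] in running an auxiliary mirror descent sequence on the errors. A separate estimate of this kind remains standard; see [2, Lemma 2.4], [14], [1, Lemma 3.7] and [4, Lemma D.2]. One can instead apply a smooth conjugate potential to the noise sum, as in [8] and [17, Lemma A.3]. This is the closest argument to ours, but it still requires a second recursion alongside that of the algorithm. In a Euclidean norm, orthogonality of the increments suffices, but passing from there to a general norm can cost a dimension-dependent factor. All these routes bound the noise supremum. Ours does not, and it applies even when that supremum is too large to be useful (Example 4.1).

Our tools are classical. Lemma 1 combines the prox inequality of Chen and Teboulle [5] with the duality between strong convexity and smoothness. Penalized maxima as potentials come from Nesterov's dual methods [11, 12]. The counting argument is the one used for backtracking line searches, e.g., in [13].

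## 2 Preliminaries

Let $\mathcal V$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $\mathcal X\subseteq\mathcal V$ be nonempty and convex; it may be unbounded and need not be closed. Given a continuous operator $A\colon\mathcal X\to\mathcal V^*$, we seek $x^*\in\mathcal X$ with

$$\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{VI}$$

The operator is *monotone* if $\langle A(x')-A(x),x'-x\rangle\ge0$ for all $x,x'\in\mathcal X$. Accuracy over a test set $\mathcal C\subseteq\mathcal X$ is measured by the restricted gap [11]

$$\operatorname{Gap}_{\mathcal C}(\hat x)=\sup_{p\in\mathcal C}\langle A(p),\hat x-p\rangle .$$

We use the following textbook facts [16, Theorems 6.1–6.3 and 23.4]. The relative interior $\operatorname{ri}\mathcal X$ is nonempty and dense in $\mathcal X$. It contains $x+s(p-x)$ whenever $x\in\mathcal X$, $p\in\operatorname{ri}\mathcal X$ and $0<s\le1$. A proper convex function with domain $\mathcal X$ has a subgradient at every point of $\operatorname{ri}\mathcal X$.

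## 3 Bregman continuity and prox-objectives

The first three notions below are those of [3].

**Local norms.** Each $x\in\mathcal X$ carries a norm $\|\cdot\|_x$ on $\mathcal Z=\operatorname{span}(\mathcal X-\mathcal X)$. It varies continuously with $x$ and satisfies $\|z\|_x\ge\mu\|z\|$ for a fixed $\mu>0$. Consequently,

$$\|v\|_{x,*}:=\max\{\langle v,z\rangle:z\in\mathcal Z,\ \|z\|_x\le1\}\le\|v\|_*/\mu.\tag{3.1}$$

**Bregman functions.** Let $h\colon\mathcal V\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with domain $\mathcal X$. We assume that $\partial h$ has a continuous selection $\nabla h$ on $\mathcal X^\circ=\operatorname{dom}\partial h$. We also assume that, for some $K>0$ and all $p\in\mathcal X$, $x\in\mathcal X^\circ$,

$$D(p,x):=h(p)-h(x)-\langle\nabla h(x),p-x\rangle\ge\tfrac K2\|p-x\|_x^2.\tag{3.2}$$

**Bregman continuity.** The operator $A$ is *$\beta$-Bregman continuous* if

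$$\|A(x)-A(x')\|_{x,*}\le\beta\sqrt{2D(x,x')}\quad\text{for all }x\in\mathcal X,\ x'\in\mathcal X^\circ.\tag{BC}$$

**Prox-objectives.** We call $\varphi\colon\mathcal X\to\mathbb R$ a *prox-objective* if $\varphi(p)=c+\langle y,p\rangle-h(p)$ for some $c\in\mathbb R$ and $y\in\mathcal V^*$. The next lemma, proved in Appendix A, contains all the geometry we need.

**Lemma 1.** *A prox-objective $\varphi$ has a unique maximizer $x$. This point lies in $\mathcal X^\circ$ and depends continuously on $y$. For all $p\in\mathcal X$ and $v\in\mathcal V^*$,*

$$\varphi(p)+D(p,x)\le\varphi(x),\tag{3.3a}$$

$$\varphi(p)+\langle v,p-x\rangle\le\varphi(x)+\frac{\|v\|_{x,*}^2}{2K}.\tag{3.3b}$$

Thus tilting a prox-objective about its maximizer raises the maximum by at most a quadratic term.

## 4 The mirror-prox algorithm

We keep the standing assumptions of [3].

**Assumption 1.** The problem (VI) has a solution $x^*$.

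**Assumption 2.** The operator $A$ is monotone and satisfies (BC).

At times $t=1,\frac32,2,\dots$, an oracle returns $V_t=A(X_t)+U_t$. The oracle is *perfect* if $U_t=0$ for all $t$. It is *stochastic* if

$$\mathbb E[U_t\mid\mathcal F_t]=0,\qquad\mathbb E[\|U_t\|_*^2\mid\mathcal F_t]\le\sigma^2.\tag{4.1}$$

Here $(\mathcal F_t)$ may be the natural filtration of the states $(X_t)$ or any larger filtration.

Write $P_x(y)=\arg\min_{p\in\mathcal X}\{\langle y,x-p\rangle+D(p,x)\}$. Mirror-prox starts at $X_1=\arg\min h$ and, for $t=1,2,\dots$ and step-sizes $\gamma_t>0$, sets

$$X_{t+1/2}=P_{X_t}(-\gamma_tV_t),\qquad X_{t+1}=P_{X_t}(-\gamma_tV_{t+1/2}).\tag{MP}$$

By Lemma 1, all states are well defined and lie in $\mathcal X^\circ$. Put

$$\Gamma_T=\sum_{t=1}^T\gamma_t,\qquad\bar X_T=\frac1{\Gamma_T}\sum_{t=1}^T\gamma_tX_{t+1/2},\qquad\mathcal C_H=\{p\in\mathcal X:D(p,X_1)\le H\},$$

and abbreviate $\operatorname{Gap}_{\mathcal C_H}$ to $\operatorname{Gap}_H$.

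**Theorem 1** (cf. [3, Theorem 1])**.** *Under Assumptions 1 and 2, the following hold for all $H>0$ and $T\ge1$.*

*a) If the oracle is perfect and $0<\gamma_{\min}\le\gamma_t\le\sqrt K/\beta$, then*

$$\operatorname{Gap}_H(\bar X_T)\le\frac{H}{\gamma_{\min}T}.$$

*b) If the oracle is stochastic and the step-sizes are nonrandom with $\gamma_t\le\sqrt{K/2}/\beta$, then*

$$\mathbb E[\operatorname{Gap}_H(\bar X_T)]\le\frac1{\Gamma_T}\left(2H+\frac{9\sigma^2}{2K\mu^2}\sum_{t=1}^T\gamma_t^2\right).$$

*For $\gamma_t\propto1/\sqrt T$, this bound is $\mathcal O(1/\sqrt T)$.*

The proof, in Appendix B, tracks the energy

$$S_t(p)=D(p,X_t)+\sum_{s=1}^{t-1}\gamma_s\langle A(X_{s+1/2}),X_{s+1/2}-p\rangle.\tag{4.2}$$

As a function of $p$, this is $h$ plus an affine function. Hence $S_t-2D(\cdot,X_1)$ is a prox-objective, and it is determined by the states up to time $t$. The next noise vector tilts it, which is the situation covered by (3.3b).

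When no constraint is active, so that $\nabla h(X_{t+1})=\nabla h(X_t)-\gamma_tV_{t+1/2}$, its maximizer reproduces the auxiliary sequence of [7, 10]. In general the two arguments differ, as the following example shows.

**Example 4.1.** Take $\mathcal X=[0,\infty)$, $h(x)=x^2/2$ and $A\equiv2$. Let $U_t=\xi$ for every $t$, where $\xi$ is a single uniform random sign. All states equal $0$, so their natural filtration is trivial and (4.1) holds with $\sigma=1$. Theorem 1(b) therefore applies. However,

$$\frac1{\Gamma_T}\,\mathbb E\sup_{p\in\mathcal C_H}\sum_{t=1}^T\gamma_t\langle U_{t+1/2},p-X_{t+1/2}\rangle=\sqrt{H/2}$$

for every $T$. Proofs that bound this term separately thus rely on the customary convention that the filtration also records past noise. Ours does not need it.

## 5 The adaptive mirror-prox algorithm

For a perfect oracle, [3] fixes any $\gamma_1>0$ and $\theta\in(0,1)$ and sets

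$$\beta_t=\frac{\|V_{t+1/2}-V_t\|_{X_{t+1/2},*}}{\sqrt{2D(X_{t+1/2},X_t)}},\qquad\gamma_{t+1}=\min\{\gamma_t,\theta\sqrt K/\beta_t\}.\tag{5.1}$$

We take $\beta_t=0$ if $X_{t+1/2}=X_t$, and we read $1/0$ as $+\infty$.

**Theorem 2** (cf. [3, Theorem 2])**.** *Under Assumptions 1 and 2, run (MP) with a perfect oracle and the rule (5.1). Let $\gamma_*=\min\{\gamma_1,\theta\sqrt K/\beta\}$. There is a finite constant $C$, independent of $H$ and $T$, such that*

$$\operatorname{Gap}_H(\bar X_T)\le\frac{H+C}{\gamma_*T}\quad\text{for all }H>0,\ T\ge1.$$

The energy can increase only in an iteration that shrinks the step-size by a factor of $\theta$, and this can happen only finitely often. As in [3], the constant depends on the iterates at those times. The proof is in Appendix B.3.

## 6 Concluding remarks

The extra-gradient correction and the oracle noise are both linear tilts of a prox-objective, so one inequality controls both. The stochastic argument uses the update rule only through the energy inequality. It may therefore also shorten the analysis of other Bregman methods that satisfy an inequality of that form.

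## A Properties of prox-objectives

*Proof of Lemma 1.* Extend $\varphi$ by $-\infty$ outside $\mathcal X$. It is upper semicontinuous, and by (3.2) it tends to $-\infty$ as $\|p\|\to\infty$. So it has a maximizer $x$. This means that $y\in\partial h(x)$, and in particular $x\in\mathcal X^\circ$.

Let $p\in\operatorname{ri}\mathcal X$ and $0<s\le1$. Monotonicity of $\partial h$ gives $\langle\nabla h(x+s(p-x))-y,p-x\rangle\ge0$. Letting $s\downarrow0$, we obtain

$$0\le\langle\nabla h(x)-y,p-x\rangle=\varphi(x)-\varphi(p)-D(p,x).$$

The middle expression is affine in $p$, so the inequality extends to all $p\in\mathcal X$. This proves (3.3a). Combining it with (3.2) gives (3.3b):

$$\varphi(p)-\varphi(x)+\langle v,p-x\rangle\le-\tfrac K2\|p-x\|_x^2+\|v\|_{x,*}\|p-x\|_x\le\frac{\|v\|_{x,*}^2}{2K}.$$

Finally, let $x$ and $x'$ be maximizers for $y$ and $y'$. Adding the two instances of (3.3a) gives $K\mu^2\|x-x'\|^2\le\langle y-y',x-x'\rangle$. This implies uniqueness and continuity. $\square$

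## B Convergence analysis

All three rates follow from one energy inequality, whose error term is

$$\varepsilon_t=\frac{\gamma_t^2}{2K}\|V_{t+1/2}-V_t\|_{X_{t+1/2},*}^2-D(X_{t+1/2},X_t).$$

**Proposition B.1.** *For any step-sizes, any noise and all $p\in\mathcal X$,*

$$S_{t+1}(p)\le S_t(p)+\gamma_t\langle U_{t+1/2},p-X_{t+1/2}\rangle+\varepsilon_t.\tag{B.1}$$

*Proof.* By (MP), the points $X_{t+1/2}$ and $X_{t+1}$ respectively maximize the prox-objectives

$$\begin{aligned}\varphi(p)&=\gamma_t\langle V_t,X_{t+1/2}-p\rangle-D(p,X_t),\\ \psi(p)&=\gamma_t\langle V_{t+1/2},X_{t+1/2}-p\rangle-D(p,X_t).\end{aligned}$$

Apply (3.3a) to $\psi$, and then (3.3b) to $\varphi$ with $v=\gamma_t(V_t-V_{t+1/2})$:

$$\psi(p)+D(p,X_{t+1})\le\psi(X_{t+1})\le\varphi(X_{t+1/2})+\frac{\|v\|_{X_{t+1/2},*}^2}{2K}=\varepsilon_t.$$

Since $V_{t+1/2}=A(X_{t+1/2})+U_{t+1/2}$, this is (B.1). $\square$

Monotonicity of $A$ and $D\ge0$ give $S_{T+1}(p)\ge\Gamma_T\langle A(p),\bar X_T-p\rangle$. Hence the energy controls the gap:

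$$\Gamma_T\operatorname{Gap}_H(\bar X_T)\le\sup_{p\in\mathcal C_H}S_{T+1}(p).\tag{B.2}$$

### B.1 Deterministic analysis

*Proof of Theorem 1(a).* We have $S_1\le H$ on $\mathcal C_H$. For a perfect oracle and any step-sizes, (B.1) and (B.2) therefore give

$$\Gamma_T\operatorname{Gap}_H(\bar X_T)\le H+\sum_{t=1}^T\varepsilon_t.\tag{B.3}$$

If $\gamma_t\le\sqrt K/\beta$, then $\varepsilon_t\le0$ by (BC). The claim follows from $\Gamma_T\ge\gamma_{\min}T$. $\square$

### B.2 Stochastic analysis

*Proof of Theorem 1(b).* By (BC) and (3.1),

$$\|V_{t+1/2}-V_t\|_{X_{t+1/2},*}^2\le4\beta^2D(X_{t+1/2},X_t)+\frac2{\mu^2}\|U_{t+1/2}-U_t\|_*^2.$$

Since $2\beta^2\gamma_t^2\le K$, it follows that $\varepsilon_t\le\gamma_t^2\|U_{t+1/2}-U_t\|_*^2/(K\mu^2)$.

Let $p_t$ be the maximizer of the prox-objective $\varphi_t=S_t-2D(\cdot,X_1)$, and let $\Phi_t=\varphi_t(p_t)$. Then $\Phi_1=0$. Apply (B.1), and then (3.3b) with $v=\gamma_tU_{t+1/2}$:

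$$\begin{aligned}\Phi_{t+1}&\le\varphi_t(p_{t+1})+\gamma_t\langle U_{t+1/2},p_{t+1}-X_{t+1/2}\rangle+\varepsilon_t\\&\le\Phi_t+\gamma_t\langle U_{t+1/2},p_t-X_{t+1/2}\rangle+\frac{\gamma_t^2}{K\mu^2}\Big(\tfrac12\|U_{t+1/2}\|_*^2+\|U_{t+1/2}-U_t\|_*^2\Big).\end{aligned}\tag{B.4}$$

By (4.2) and the continuity in Lemma 1, the vector $p_t-X_{t+1/2}$ is $\mathcal F_{t+1/2}$-measurable. By (4.1), the pairing in the last line thus integrates to zero on each event $B_n=\{\|p_t-X_{t+1/2}\|\le n\}$.

Also, $S_t(x^*)\ge0$ by monotonicity and (VI), so every $\Phi_t$ is bounded below by the constant $-2D(x^*,X_1)$. We may therefore integrate (B.4) over $B_n$ and let $n\to\infty$ by monotone convergence. Using $\mathbb E\|U_{t+1/2}-U_t\|_*^2\le4\sigma^2$, we get

$$\mathbb E[\Phi_{t+1}]\le\mathbb E[\Phi_t]+\frac{9\sigma^2\gamma_t^2}{2K\mu^2}.$$

Sum this over $t=1,\dots,T$. Since $S_{T+1}\le\Phi_{T+1}+2H$ on $\mathcal C_H$, the claim follows from (B.2). $\square$

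### B.3 Adaptive analysis

*Proof of Theorem 2.* By (BC), $\beta_s\le\beta$ for all $s$. Each $\gamma_t$ is the minimum of $\gamma_1$ and the numbers $\theta\sqrt K/\beta_s$ with $s<t$. The step-sizes are therefore nonincreasing and at least $\gamma_*$.

By the definition of $\beta_t$,

$$\varepsilon_t=\left(\gamma_t^2\beta_t^2/K-1\right)D(X_{t+1/2},X_t).$$

If $\varepsilon_t>0$, then $\sqrt K/\beta_t<\gamma_t$, and so $\gamma_{t+1}<\theta\gamma_t$. This can occur at most $\log(\gamma_1/\gamma_*)/\log(1/\theta)$ times. Hence $C=\sum_{t\ge1}\max\{\varepsilon_t,0\}$ is finite, and (B.3) with $\Gamma_T\ge\gamma_*T$ completes the proof. $\square$
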